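\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}

\title{The Minimax Regret of Online Coordinate Descent\\ with One Block Update per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online randomized block coordinate descent (ORBCD) of Wang and Banerjee reads one of the $J$ blocks of the gradient and rewrites one block of the decision in each round. Its regret exceeds that of online gradient descent by a power of $J$. We determine how much of this loss each restriction causes. For smooth losses, we find up to absolute constants the minimax regret of methods that read $r$ blocks and rewrite one. With unit problem constants and $T\ge J$ rounds, it is $\sqrt{JT/r}+J\log^2(1+T/J)$. So the factor $\sqrt J$ is due to reading alone, while rewriting one block costs an additive term whose squared logarithm is necessary. With a ridge regularizer, condition number $\kappa$ and full gradients, the minimax regret is $\log T+J\log(2+\min\{\kappa,T/J\})$. For general separable regularizers and constraints, the leading term is free of $J$ in fixed dimension, and an example shows that this fails in high dimension.
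\end{abstract}

\section{Introduction}
In online learning with a composite objective, a learner picks $x^t\in\R^n$ before seeing a convex loss $f_t$, and is judged by the regret
\begin{align}\label{eq:regret}
R(T)=\sup_{x\in\mathcal C}\ \sum_{t=1}^T\E\big[f_t(x^t)+g(x^t)-f_t(x)-g(x)\big],\qquad g(x)=\sum_{j=1}^Jg_j(x_j).
\end{align}
Here $x_1,\dots,x_J$ are disjoint blocks of $x$, $g$ is a known regularizer, and $\mathcal C$ is the set of comparators. Suppose that gradients have norm at most $G$ and comparators have norm at most $D$. Then online gradient descent (OGD) has regret $O(GD\sqrt T)$, or $O(\gamma^{-1}G^2\log T)$ under $\gamma$-strong convexity~\cite{zink,hak}.

Wang and Banerjee~\cite{wb} brought randomized block coordinate descent~\cite{nest} to this problem. For losses with block-wise $L$-Lipschitz gradients, they proved regret bounds $O(J\sqrt T)$ and $O(J^2\log T)$ for their method, ORBCD. Retuning the step size gives $O(\sqrt{JT})$ and $O(J\log T)$, and these bounds make no use of smoothness.

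ORBCD economizes in two ways: it \emph{reads} one block of the gradient, and it \emph{rewrites} one block of the decision. Known lower bounds for coordinate methods~\cite{acmt} concern reading. Rewriting has no counterpart in offline oracle complexity, where a method can reach any point between two queries for free. It matters online because every intermediate point is played. It is also the binding restriction when gradients are cheap but changes are not, as when a deployed model can be replaced only one shard at a time. Since replacing the whole decision takes $J$ rounds, one might expect it to act like a feedback delay of $J$ rounds, and to cost a factor $\sqrt J$ by itself.

In this paper, we show that smoothness prevents this, and we find the exact cost. Let $R_r^*(T)$ be the minimax regret of methods that read $r$ blocks and rewrite one block per round. For $g=0$, $T\ge J$ and $LD\ge G$, we prove
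\begin{align}\label{eq:main}
R_r^*(T)\asymp GD\sqrt{\frac{JT}{r}}+JLD^2\log^2\Big(1+(T/T_0)^{1/4}\Big),\qquad T_0=\frac{JL^2D^2}{G^2},
\end{align}
where $\asymp$ hides only absolute constants. With full gradients ($r=J$) there are three phases. The regret is $GD\sqrt{JT}$ until time $T_0$. It then grows only like $\log^2(T/T_0)$ until about time $T_0J\log^4J$. After that it has the same order as the regret of OGD. For $g(x)=\frac\gamma2\|x\|^2$ and $T\ge J$, we prove
\begin{align}\label{eq:mainsc}
R_r^*(T)\asymp\frac{JG^2}{\gamma}\left[\frac1r\log\Big(1+\frac TJ\Big)+\log\Big(2+\min\Big\{\frac L\gamma,\frac TJ\Big\}\Big)\right].
\end{align}
The algorithms attaining these rates use partial gradients only at the point played, as ORBCD does. The second terms in \eqref{eq:main} and \eqref{eq:mainsc} come from lower bounds that hold even if each loss is revealed entirely. In both results the iterates are unconstrained. For Lipschitz separable regularizers, such as lasso and group lasso, and block-wise constraints, we obtain regret $2GD\sqrt T+O(\log T)$ in fixed dimension, and we show that the remainder must depend on the dimension.

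Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:alg} gives the model and the algorithms. Section~\ref{sec:theory} proves the upper and lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}
We review coordinate methods first, and then online learning with limits on movement.

\subsection{Online and Stochastic Coordinate Descent}
Dang and Lan~\cite{dl} obtained the rates $\sqrt{J/T}$ and $J/T$ for stochastic block methods. Acharya et al.~\cite[Theorems 7 and 8]{acmt} proved these rates optimal when one adaptively chosen coordinate of each stochastic gradient is observed. The lower bounds for the first terms of \eqref{eq:main} and \eqref{eq:mainsc} are online versions of theirs. We prove them only because we need smooth losses and unconstrained iterates.

Online methods with cyclic, random and greedy block selection were studied in~\cite{hky,lsn}, with emphasis on the dependence on $T$.\footnote{An arXiv version of~\cite{lsn} states some bounds with no factor $J$, which we do not take as a baseline. For the random rule, its derivation uses $1/J^2$ in place of $1/J$ in the second moment of a random block. For the deterministic rules, it bounds the accumulated distance from OGD by the error of one step.} The greedy rule reads all blocks and rewrites one, so it belongs to our model with $r=J$. We know of no earlier matching bounds for that model.

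\subsection{Limited Movement and Compression}
Under a switching budget, the learner changes its decision in few rounds but may change all coordinates at once~\cite{gvw,cylk,sk,akst}. Here it may move in every round, but must play the mixed points between an old decision and a new one. Our lower bound exploits these points. A multiscale random process was used earlier by Dekel et al.~\cite{ddkp} for bandits with switching costs. Their process hides information, whereas ours is fully observed.

For online learning with compressed communication, Yang et al.~\cite{ylz} prove lower bounds in which the compression ratio multiplies the leading term. In smooth stochastic optimization, error feedback confines delay and compression to lower-order terms~\cite{stich}. That analysis concerns one fixed objective and does not bound regret on arbitrary sequences. We borrow its comparison with a virtual iterate. Our momentum terms are a form of optimistic prediction~\cite{rs}.

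\section{Online Learning with One Block Update per Round}\label{sec:alg}
Let $\Pi_j$ be the projection of $\R^n$ that keeps block $j$ and zeroes the others. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_{2,1}=\sum_j\|x_j\|$. The letters $c,C$ denote positive absolute constants. As in~\cite{wb}, the losses do not depend on the learner's random choices. They satisfy the following assumptions throughout.

\begin{asm}\label{asm:1}
Each $f_t:\R^n\to\R$ is convex and differentiable, and $\|\nabla_jf_t(x+\Pi_jd)-\nabla_jf_t(x)\|\le L\|d_j\|$ for all $x,d,j$.
\end{asm}
\begin{asm}\label{asm:2}
$\|\nabla f_t(x)\|\le G$ for all $x$ and $t$.
\end{asm}

Let $1\le r\le J$. An \emph{$r$-read method} starts at $x^1=0$. In round $t$ it plays $x^t$ and evaluates at most $r$ partial gradients $\nabla_jf_t$, choosing blocks and points adaptively. It then moves to a point $x^{t+1}$ that differs from $x^t$ in at most one block. It knows the problem parameters and may be randomized, with integrable iterates. The quantity $R_r^*(T)$ is the best worst-case regret of such a method, for the worst block sizes. There are two main settings:
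\begin{itemize}
\item \emph{convex}: $g=0$ and $\mathcal C=\{x:\|x\|\le D\}$;
\item \emph{strongly convex}: $g(x)=\frac\gamma2\|x\|^2$ and $\mathcal C=\R^n$.
\end{itemize}
In both, our algorithms draw a fresh uniform $r$-subset $\cS_t$ of the blocks and form
\begin{align}\label{eq:read}
\hat v^t=\frac Jr\sum_{j\in\cS_t}\Pi_jv^t,\qquad\text{where } v^t=\nabla f_t(x^t).
\end{align}
This estimate is unbiased, and $\E\|\hat v^t\|^2\le JG^2/r$.

\subsection{Multiscale ORBCD for Convex Losses}
Copying the OGD iterate one block at a time creates a lag of $J$ rounds. We correct the lag on $K$ time scales. On a short scale, a few random blocks are rewritten often and amplified, so that they stand in for all blocks in expectation. The resulting variance is large when recent gradients point the same way. But that is exactly when momentum earns negative regret, and we make the two cancel.

Fix a step size $\eta$ and an integer $1\le K\le\log_4r$. For $1\le k\le K$, put
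\begin{align*}
B=\Big\lceil\frac J{4^K}\Big\rceil,\quad N_k=4^kB,\quad p_0=\frac1B,\quad p_k=\frac1{2KN_k},\quad p_{K+1}=p_K,\quad a_k=\eta\,\frac{2K+1-k}{K}.
\end{align*}
Note that $B\ge J/r$ and $J\le N_K\le2J$. Append a zero loss if $T$ is odd, and let \emph{step} $s$ consist of rounds $2s-1$ and $2s$. With $U^s=\hat v^{2s-1}+\hat v^{2s}$, the method maintains the sums
\begin{align}\label{eq:sums}
A^{s+1}=A^s+U^s,\qquad M_k^{s+1}=(1-p_k)M_k^s+U^s\quad(0\le k\le K),
\end{align}
all initially zero, and the targets
\begin{align*}
y_k^s=-a_k\Big(\frac{p_{k-1}}{p_k}-1\Big)M_{k-1}^s\quad(1\le k\le K),\qquad y_{K+1}^s=-\eta A^s.
\end{align*}

A \emph{register} holds a vector supported on one block. Level $k\le K$ has $N_k$ registers, and level $K+1$ has one register for each block. At the start of each step, the decision is the sum of all registers. Algorithm~\ref{alg:ms} refreshes at most one register per step, using two single-block moves. Its selection probabilities sum to $\frac12+Jp_K\le1$.

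\begin{algorithm}[ht]
\caption{Multiscale ORBCD}\label{alg:ms}
\begin{algorithmic}[1]
\STATE {\bfseries Initialization:} $x^1=0$ and all registers are zero
\FOR{$s=1$ to $T/2$}
\STATE select at most one register, each register of level $k$ with probability $p_k$; call its content $o$
\IF{it has level $k\le K$}
\STATE draw $j$ uniformly and store $o'=(J/N_k)\Pi_jy_k^s$ in it; the moves are $-o$ and $o'$, in random order
\ELSIF{it is the register of block $j$ in level $K+1$}
\STATE store $o'=\Pi_jy_{K+1}^s$ in it; both moves are $(o'-o)/2$
\ELSE
\STATE both moves are zero
\ENDIF
\STATE for $t=2s-1,2s$: play $x^t$, read $\hat v^t$, and add the next move to $x^t$ to get $x^{t+1}$
\STATE update the sums \eqref{eq:sums}
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $K=0$ we use ORBCD itself, $x^{t+1}=x^t-\eta J\Pi_{j_t}v^t$ with $j_t$ uniform. We will show that the regret with $K$ scales is $O(2^{-K}GD\sqrt{JT}+K^2JLD^2)$, and that the best $K$ is minimax optimal.

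\subsection{Extrapolated ORBCD for Strongly Convex Losses}
Under strong convexity, one time scale suffices. Let $\eta_t=1/(\gamma(t+J))$ and $m^1=0$. In round $t$, draw $j_t$ uniformly from $\cS_t$ and set
\begin{align}\label{eq:sc}
m^{t+1}=m^t-\eta_t(\hat v^t+\gamma m^t),\qquad
x_{j_t}^{t+1}=m_{j_t}^t-J\eta_t\big(v^t_{j_t}+\gamma m_{j_t}^t\big).
\end{align}
The other blocks of $x^t$ are unchanged. The chosen block is extrapolated $J$ steps ahead, which offsets the lag of the other blocks in expectation.

\section{The Minimax Regret}\label{sec:theory}
The upper bounds rest on two lemmas. Say that a random vector $e$ has \emph{spread} at most $V$ if it is a finite sum of martingale differences $\xi^i$ with $\sum_i\E\|\xi^i\|_{2,1}^2\le V$. We often use that subtracting a conditional mean increases the second moment of any norm by a factor of at most $4$.

\begin{lem}\label{lem:spread}
If $e$ has spread at most $V$, then $\E e=0$, $\E\|e\|^2\le V$, and for every fixed $z$,
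\[
\E f_t(z+e)-f_t(z)\le\min\{LV/2,\ G\sqrt V\}.
\]
\end{lem}
\begin{proof}
Martingale differences are centered and orthogonal. This gives the first two claims and, by Assumption~\ref{asm:2}, the bound $G\sqrt V$. For $d\ne0$ let $\lambda_j=\|d_j\|/\|d\|_{2,1}$. Convexity and Assumption~\ref{asm:1} give
\[
f_t(x+d)\le\sum_{j:\lambda_j>0}\lambda_jf_t(x+\Pi_jd/\lambda_j)\le f_t(x)+\ip{\nabla f_t(x)}{d}+\frac L2\|d\|_{2,1}^2 .
\]
Apply this to each $\xi^i$ in turn. The linear terms have mean zero.
\end{proof}

The next lemma reduces the problem to linear losses, even though the gradients are taken at the random points $x^t$. Let $g=\frac\gamma2\|\cdot\|^2$ with $\gamma\ge0$. For an input sequence $u=(u^1,u^2,\dots)$, let $\cM_t(u)$ be a fixed linear function of $u^1,\dots,u^{t-1}$, and put
\[
\Lambda(u,x)=\sum_{t=1}^T\E\big[\ip{u^t}{\cM_t(u)-x}+g(\cM_t(u))-g(x)\big].
\]
Define deterministic sequences recursively by $\bar m^t=\cM_t(\bar v)$ and $\bar v^t=\nabla f_t(\bar m^t)$.

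\begin{lem}\label{lem:transfer}
Let $m^t=\cM_t(\hat v)$, and suppose that $e^t=x^t-m^t$ has spread at most $V_t$. Then the regret against any fixed $x$ is at most
\[
\Lambda(\hat v,x)+\Lambda(\hat v-\bar v,0)+\sum_{t=1}^T\Big(\min\{2LV_t,\ 2G\sqrt{V_t}\}+\gamma V_t\Big).
\]
\end{lem}
\begin{proof}
Let $d^t=m^t-\bar m^t=\cM_t(\hat v-\bar v)$, so that $x^t=\bar m^t+d^t+e^t$. Convexity at $x^t$ and at $\bar m^t$ gives
\[
f_t(\bar m^t+2e^t)-f_t(\bar m^t)\ge\ip{v^t}{e^t-d^t}+\ip{\bar v^t}{e^t+d^t}.
\]
We also have $f_t(x^t)-f_t(x)\le\ip{v^t}{m^t-x}+\ip{v^t}{e^t}$. Together these yield
\[
f_t(x^t)-f_t(x)\le\ip{v^t}{m^t-x}+\ip{v^t-\bar v^t}{d^t}+f_t(\bar m^t+2e^t)-f_t(\bar m^t)-\ip{\bar v^t}{e^t}.
\]
Expanding the square and using $\gamma\ip{d^t}{e^t}\le g(d^t)+g(e^t)$ gives
\[
g(x^t)\le g(m^t)+g(d^t)+\gamma\ip{\bar m^t}{e^t}+\gamma\|e^t\|^2 .
\]
Add the last two inequalities and take expectations. The terms $\ip{\bar v^t}{e^t}$ and $\ip{\bar m^t}{e^t}$ vanish. We may replace $v^t$ by $\hat v^t$, because $m^t$ and $d^t$ are determined before $\cS_t$ is drawn. Lemma~\ref{lem:spread}, applied to $2e^t$, completes the proof.
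\end{proof}

Both inputs $u=\hat v$ and $u=\hat v-\bar v$ have the form
\begin{align}\label{eq:input}
u^t=\tilde u^t+\epsilon^t,\qquad\|\tilde u^t\|\le2G,\qquad\E\|\epsilon^t\|^2\le JG^2/r,
\end{align}
where $\epsilon^t=\hat v^t-v^t$ is centered given everything that precedes the draw of $\cS_t$.

\subsection{Convex Losses: The Upper Bound}
\begin{thm}\label{thm:up}
Let $0\le K\le\log_4r$ be an integer, and let
\[
\eta=\min\Big\{\frac{D}{G\sqrt{BT}},\ \frac1{3072\,LJK^2}\Big\},
\]
where the second entry is omitted if $K=0$. In the convex setting, multiscale ORBCD satisfies
\[
R(T)\le C\big(2^{-K}GD\sqrt{JT}+K^2JLD^2\big).
\]
\end{thm}
\begin{proof}
For $K=0$ the method is OGD with an unbiased gradient estimate of second moment at most $JG^2$, and the usual analysis gives $GD\sqrt{JT}$. Let $K\ge1$. Sums over $s$ run from $1$ to $T/2$.

\emph{The virtual iterate.} Put $w_k^s=-a_k(M_k^s-M_{k-1}^s)$ for $1\le k\le K$, and $w_{K+1}^s=-\eta(A^s-M_K^s)$. By \eqref{eq:sums},
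\begin{align}\label{eq:w}
w_k^{s+1}=(1-p_k)w_k^s+p_ky_k^s\qquad(1\le k\le K+1).
\end{align}
The sum $z^s=\sum_kw_k^s$ satisfies
\begin{align}\label{eq:z}
z^s=-\eta\Big(A^s+\frac1K\sum_{k=1}^KM_k^s-2M_0^s\Big),\qquad
z^{s+1}-z^s=\eta\Big(\frac1K\sum_{k=1}^Kp_kM_k^s-2p_0M_0^s\Big).
\end{align}
Take $m^{2s-1}=z^s$ and $m^{2s}=(z^s+z^{s+1})/2$. Both are linear functions of the inputs before step $s$, and this defines $\cM_t$.

\emph{The linear regret.} Run \eqref{eq:sums} on either input in \eqref{eq:input}, and put $Q_k=p_k\sum_s\E\|M_k^s\|^2$. The vector $p_kM_k^s$ is a combination of inputs with weights in $[0,p_k]$ that sum to at most $2$. Since $p_k\le1/B\le r/J$,
\begin{align}\label{eq:mom}
\E\|p_kM_k^s\|^2\le36G^2,\qquad\E\|U^s\|^2\le36BG^2,\qquad Q_0\le18BG^2T.
\end{align}
By definition,
\[
\Lambda(u,x)=\sum_s\E\ip{U^s}{z^s-x}+\frac12\sum_s\E\ip{u^{2s}}{z^{s+1}-z^s}.
\]
In the second sum, and in the part $2\eta\sum_s\E\ip{U^s}{M_0^s}$ of the first, the noise of step $s$ averages out. By \eqref{eq:z} and \eqref{eq:mom}, these terms total at most $C\eta BG^2T$. The OGD inequality gives
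\[
\sum_s\ip{U^s}{-\eta A^s-x}\le\frac{\|x\|^2}{2\eta}+\frac\eta2\sum_s\|U^s\|^2 .
\]
For $k\ge1$, squaring the recursion for $M_k$ and summing over $s$ gives
\[
2(1-p_k)\sum_s\ip{U^s}{M_k^s}\ge(2p_k-p_k^2)\sum_s\|M_k^s\|^2-\sum_s\|U^s\|^2 .
\]
As $p_k\le1/8$, it follows that $\sum_s\E\ip{U^s}{M_k^s}\ge Q_k-\sum_s\E\|U^s\|^2$. Altogether,
\begin{align}\label{eq:lin}
\Lambda(u,x)\le\frac{\|x\|^2}{2\eta}+C\eta BG^2T-\frac\eta K\sum_{k=1}^KQ_k .
\end{align}

\emph{The spread.} From now on the input is $\hat v$. Let $X_k^s$ be the sum of the registers of level $k$ at the start of step $s$. Given the history before that step, $X_k^{s+1}$ has mean $(1-p_k)X_k^s+p_ky_k^s$. Let $\xi_k^s$ be its deviation from this mean. By \eqref{eq:w},
\begin{align}\label{eq:dev}
X_k^s-w_k^s=\sum_{i<s}(1-p_k)^{s-1-i}\xi_k^i .
\end{align}
The conditional mean of the first move of a step is half that of the total change. Therefore
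\[
e^{2s-1}=\sum_k(X_k^s-w_k^s),\qquad e^{2s}=\sum_k(1-p_k/2)(X_k^s-w_k^s)+\xi',
\]
where $\xi'$ is the first move of step $s$ minus its conditional mean.

Let $\Delta_k^s$ be the sum of the norms of the two moves if level $k$ is selected in step $s$, and zero otherwise. At most one level is selected in each step. Grouping the terms of \eqref{eq:dev} by $i$ thus shows that $e^{2s-1}$ has spread at most
\[
4\sum_k\sum_{i<s}(1-p_k)^{s-1-i}\,\E(\Delta_k^i)^2 .
\]
The same bound plus $4\sum_k\E(\Delta_k^s)^2$ holds for $e^{2s}$. Hence
\begin{align}\label{eq:V}
\sum_tV_t\le12\sum_{k=1}^{K+1}W_k,\qquad W_k=\frac1{p_k}\sum_s\E(\Delta_k^s)^2 .
\end{align}

For $k\le K$, we have $(\Delta_k^s)^2\le2\|o\|^2+2\|o'\|^2$, and each content is added once and removed at most once. Using $a_k\le2\eta$ and $1/N_k=2Kp_k$, we get
\[
W_k\le\frac{4J}{N_k}\sum_s\E\|y_k^s\|^2\le32JK\eta^2\,\frac{p_{k-1}}{p_k}\,Q_{k-1}.
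\]
The ratio $p_{k-1}/p_k$ equals $8K$ for $k=1$ and $4$ for $k\ge2$.

For level $K+1$, write $p=p_K$ and $d^s=X_{K+1}^s-w_{K+1}^s$. Then $X_{K+1}^s-y_{K+1}^s=d^s+\eta M_K^s$, so
\[
\E(\Delta_{K+1}^s)^2=p\,\E\|d^s+\eta M_K^s\|^2\le\tfrac32p\,\E\|d^s\|^2+3p\eta^2\,\E\|M_K^s\|^2 .
\]
This also bounds $\E\|\xi_{K+1}^s\|^2$. Since $d^{s+1}=(1-p)d^s+\xi_{K+1}^s$ and $p\le1/8$,
\[
\E\|d^{s+1}\|^2\le(1-3p/8)\,\E\|d^s\|^2+3p\eta^2\,\E\|M_K^s\|^2 .
\]
Summing gives $\sum_s\E\|d^s\|^2\le8\eta^2Q_K/p$. Hence $W_{K+1}\le15\eta^2Q_K/p\le60JK\eta^2Q_K$.

\emph{The cancellation.} Substituting these bounds into \eqref{eq:V} yields
\[
2L\sum_tV_t\le3072\,LJK^2\eta\,\Big(\frac\eta K\sum_{k=1}^KQ_k+2\eta Q_0\Big)\le\frac\eta K\sum_{k=1}^KQ_k+36\eta BG^2T .
\]
Apply Lemma~\ref{lem:transfer}. The first term on the right cancels the negative term of \eqref{eq:lin} for the input $\hat v$. For the input $\hat v-\bar v$ we discard the negative term. This leaves $R(T)\le D^2/(2\eta)+C\eta BG^2T$, and $B\le2J/4^K$ completes the proof.
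\end{proof}

\subsection{Convex Losses: The Lower Bound}
The hard instances here and in Section~\ref{sec:sc} have scalar blocks, so $n=J$. We draw the losses and a comparator at random before play. A lower bound on the average regret then holds for some fixed sequence.

Let $H_{\lambda,h}$ be the Huber function, equal to $\lambda y^2/2$ for $|y|\le h/\lambda$ and to $h|y|-h^2/(2\lambda)$ otherwise. It is convex and satisfies $H(2y)\le4H(y)$. Moreover,
\begin{align}\label{eq:huber}
H(y+y')\le2H(y)+2H(y'),\quad H(y)\ge\tfrac12|y|\min\{h,\lambda|y|\},\quad H(y)\ge h|y|-\frac{h^2}{2\lambda}.
\end{align}
We first bound the cost of reading.

\begin{lem}\label{lem:read}
Let $T\ge J$. In the convex setting with $LD\ge G$, we have $R_r^*(T)\ge cGD\sqrt{JT/r}$. In the strongly convex setting, we have $R_r^*(T)\ge c\frac{JG^2}{r\gamma}\log(1+T/J)$.
\end{lem}
\begin{proof}
Let $\alpha=G/(2\sqrt J)$. Draw independent $\mu_j\in[-1,1]$, and then independent signs $\sigma_{t,j}$ with means $\mu_j$. In the convex setting take $f_t(x)=\sum_j[\alpha\sigma_{t,j}x_j+H_{\lambda,\alpha}(x_j)]$. In the strongly convex setting omit the Huber terms and let $\lambda=\gamma$.

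Each read reveals at most one sign. The posterior of $\mu$ is thus a product, whose $j$-th factor is the usual posterior given the signs seen in coordinate $j$. Let $\hat\mu^t$ be its mean before round $t$. The learner's conditional expected loss in that round is at least $-\alpha^2\|\hat\mu^t\|^2/(2\lambda)$. So the average regret against $x^*=-\alpha\mu/\lambda$ is at least
\begin{align}\label{eq:bayes}
\frac{\alpha^2}{2\lambda}\sum_t\E\big[\|\mu\|^2-\|\hat\mu^t\|^2\big]=\frac{\alpha^2}{2\lambda}\sum_t\E\|\mu-\hat\mu^t\|^2 .
\end{align}

In the convex setting, let $\mu_j=\pm\delta$ uniformly, with $\delta=\sqrt{J/(8rT)}\le1/2$. Let $\lambda=\delta G/D\le L$, so that $\|x^*\|=D/2$. A new sign changes $q=\hat\mu_j/\delta$ to $(q\pm\delta)/(1\pm q\delta)$, which differs from $q$ by at most $2\delta$. The posterior mean is a martingale, so $\E\|\hat\mu^t\|^2\le4\delta^4rT=J\delta^2/2$. Thus \eqref{eq:bayes} is at least $GDT\delta/16$.

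In the strongly convex setting, let $\mu_j$ be uniform on $[-1,1]$. After $l_j$ signs the posterior is a rescaled beta distribution, and
\begin{align}\label{eq:beta}
\text{its variance is }\ \frac{1-\hat\mu_j^2}{l_j+3},\qquad\text{where }\ \E\sqrt{1-\hat\mu_j^2}\ge\E(1-\hat\mu_j^2)\ge\frac23 .
\end{align}
Since $\sum_jl_j\le r(t-1)$, the Cauchy--Schwarz inequality gives $\E\|\mu-\hat\mu^t\|^2\ge(2J/3)^2/(r(t-1)+3J)$. So \eqref{eq:bayes} is at least $\frac{JG^2}{18r\gamma}\log(1+\frac{rT}{3J})$, which proves the claim.
\end{proof}

To bound the cost of rewriting, we penalize disagreement between coordinates. Let $\av(x)=\frac1J\sum_jx_j$, let $H=H_{L,h}$, and put
\[
P(x)=\sum_jH\big(x_j-\av(x)\big).
\]
This is a separable function composed with an orthogonal projection. It is therefore convex, $L$-smooth and $h\sqrt J$-Lipschitz. It vanishes on multiples of the all-ones vector $\mathbf 1$, so such comparators do not pay it. For the learner, it acts like a penalty on the distance from a point chosen in the past.

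\begin{lem}\label{lem:anchor}
Divide time into epochs of $N\le J/4$ rounds. There are numbers $\theta_i$, determined by the iterates before epoch $i$, with the following property. If $y_j^t=x_j^t-\theta_i$ for $t$ in epoch $i$, then over any initial run of complete epochs,
\[
\sum_t\sum_jH(y_j^t)\le18\sum_tP(x^t).
\]
\end{lem}
\begin{proof}
Let $x'$ be an iterate of epoch $i-1$ with the least value of $P$, or $x'=0$ if $i=1$. Set $\theta_i=\av(x')$. Any iterate $x$ of epoch $i$ agrees with $x'$ in at least $J/2$ coordinates. In each of them, $\av(x)-\theta_i=(x_j'-\theta_i)-(x_j-\av(x))$. By \eqref{eq:huber}, $\frac J2H(\av(x)-\theta_i)\le2P(x)+2P(x')$. Hence
\[
\sum_jH(x_j-\theta_i)\le2P(x)+2JH(\av(x)-\theta_i)\le10P(x)+8P(x').
\]
Sum over rounds, using that $NP(x')$ is at most the total penalty of epoch $i-1$.
\end{proof}

We can now give the main construction. Its linear losses have $K$ components, on different time scales, all correlated with one random walk. The comparator profits from all $K$ components. A single rewrite can profit only from a geometrically weighted sum of them.

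\begin{lem}\label{lem:write}
Let $K\ge1$ and $2\cdot4^K\le J\le T$. In the convex setting, every method that changes one block per round has worst-case regret at least
\[
c\min\big\{K2^{-K}GD\sqrt{JT},\ K^2JLD^2\big\},
\]
even if $f_t$ is revealed entirely after round $t$.
\end{lem}
\begin{proof}
Let $b=\lfloor J/(2\cdot4^K)\rfloor\ge J/4^{K+1}$ and $\tau_k=4^kb$ for $0\le k<K$. Use epochs of length $N=2\tau_{K-1}\le J/4$. By making the last losses zero, we may assume that $N$ divides $T$. This reduces $T$ by at most half.

For each $k$, divide time into \emph{$k$-cells} of $2\tau_k$ consecutive rounds. Each cell lies within an epoch. Let $\omega_1,\dots,\omega_T$ be independent standard Gaussians. On the first half of a $k$-cell, set $\ell_{k,t}=0$. On its second half, let $\ell_{k,t}$ be the sign of the sum of the $\omega_s$ over its first half. For $h\le G/(2\sqrt J)$ and $\alpha=h/72$, define
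\[
f_t(x)=\alpha\,\ell_t\sum_jx_j+P(x),\qquad\ell_t=\sum_{k=0}^{K-1}2^{-k}\ell_{k,t}.
\]
Since $|\ell_t|\le2$, Assumptions~\ref{asm:1} and~\ref{asm:2} hold. Note that $f_t$ depends only on the $\omega_s$ with $s<t$.

\emph{The comparator.} Let $x^*=-\sign(\sum_t\omega_t)\,D\mathbf 1/\sqrt J$. If two centered jointly Gaussian variables have correlation $\rho\ge0$, their signs have correlation $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. Therefore
\begin{align}\label{eq:comp}
\E\sum_tf_t(x^*)\le-\alpha D\sqrt J\sum_{k=0}^{K-1}2^{-k}\cdot\frac T2\cdot\frac2\pi\sqrt{\frac{\tau_k}T}=-\frac{\alpha KD\sqrt{JbT}}\pi .
\end{align}

\emph{The learner.} For $t$ in epoch $i$, the variable $\ell_t$ is centered and independent of $\theta_i$. Lemma~\ref{lem:anchor} thus gives
\[
\E\sum_tf_t(x^t)\ge\E\sum_{t,j}\Big[\alpha\,\ell_ty_j^t+\frac1{18}H(y_j^t)\Big].
\]
Let $\psi_k(y)=y$ if $2^k|y|\le h/L$, and $\psi_k(y)=0$ otherwise. Summing geometric series and using \eqref{eq:huber},
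\begin{align}\label{eq:geo}
\sum_k2^{-k}|y-\psi_k(y)|\le2|y|\min\Big\{1,\frac{L|y|}h\Big\}\le\frac{4H(y)}h,\qquad\sum_k2^k|\psi_k(y)|\le\frac{2h}L .
\end{align}
Since $4\alpha/h=1/18$, the first bound yields
\[
\E\sum_tf_t(x^t)\ge\alpha\sum_k2^{-k}\,\E\sum_{t,j}\ell_{k,t}\,\psi_k(y_j^t).
\]

Consider a $k$-cell with first round $t_0$. The vector $y^{t_0}$ is independent of the Gaussians in the cell. So within the cell we may replace $\psi_k(y_j^t)$ by $\psi_k(y_j^t)-\psi_k(y_j^{t_0})$ without changing the expectation. Expand this difference as a sum over the moves made inside the cell. Each move changes one $y_j$, say from $y$ to $y'$, and affects at most $\tau_k$ rounds of the cell with $\ell_{k,t}\ne0$. By the second bound in \eqref{eq:geo}, its contribution over all scales has absolute value at most
\[
\alpha\sum_k2^{-k}\tau_k\big(|\psi_k(y)|+|\psi_k(y')|\big)\le\frac{4\alpha bh}L .
\]
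There are at most $T$ moves. Together with \eqref{eq:comp}, this shows that the average regret is at least
\[
\frac h{72}\Big(\frac{KD\sqrt{JbT}}\pi-\frac{4bhT}L\Big).
\]
Choose $h=\min\big\{\frac G{2\sqrt J},\frac{KLD\sqrt J}{8\pi\sqrt{bT}}\big\}$. The second term in the bracket is then at most half the first. The result is at least $c\min\{KGD\sqrt{bT},K^2JLD^2\}$, and $b\ge J/4^{K+1}$ completes the proof.
\end{proof}

\begin{thm}\label{thm:main}
In the convex setting with $T\ge J$ and $LD\ge G$,
\[
R_r^*(T)\asymp\min_{0\le K\le\log_4r}\big\{2^{-K}GD\sqrt{JT}+K^2JLD^2\big\},
\]
where $K$ ranges over integers. Equivalently, \eqref{eq:main} holds.
\end{thm}
\begin{proof}
Write $R_0=GD\sqrt{JT}$, $R_1=JLD^2$ and $K_r=\lfloor\log_4r\rfloor$, and let $\Psi$ denote the minimum. Theorem~\ref{thm:up} gives the upper bound.

For the lower bound, let $K\le K_r$ be the largest nonnegative integer with $K^2R_1\le2^{-K}R_0$. Then $\Psi\le2^{1-K}R_0$. If $K\ge K_r-1$, then $\Psi\le8R_0/\sqrt r$ and Lemma~\ref{lem:read} suffices. Otherwise $2\cdot4^{K+1}\le J$ and $(K+1)^2R_1>2^{-K-1}R_0$. Lemma~\ref{lem:write} with $K+1$ scales then gives regret at least $c\,2^{-K-1}R_0\ge c\Psi/4$.

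For the closed form, let $q=R_0/R_1=\sqrt{T/T_0}$ and $\Phi=\min_{K\ge0}\{2^{-K}q+K^2\}$. Truncating the minimizer at $K_r$ shows that $\Psi\asymp R_0/\sqrt r+R_1\Phi$. If $q\le4$, then $\Phi\asymp q$. If $q>4$, taking $K=\lceil\log_2q\rceil$ gives $\Phi\le C\log^2q$. Conversely, every $K$ satisfies $K\ge\frac12\log_2q$ or $2^{-K}q\ge\sqrt q\ge c\log^2q$. In both cases $\Phi\asymp\log^2(1+\sqrt q)$.
\end{proof}

\subsection{Strongly Convex Losses}\label{sec:sc}
The following lemma bounds the spread of an extrapolated update.

\begin{lem}\label{lem:track}
Let $e^1=0$ and $e^{t+1}=e^t-\Pi_{j_t}e^t+\zeta^t$, where, given the past, $j_t$ is uniform and $\zeta^t$ is centered. Suppose that $\E\|\zeta^t\|_{2,1}^2\le J\rho_t^2$, where $0\le\rho_i\le(1+\frac{t-i}J)\rho_t$ for $i\le t$. Then $e^t$ has spread at most $CJ^2\rho_t^2$.
\end{lem}
\begin{proof}
The condition on $\rho$ implies
\begin{align}\label{eq:slow}
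\sum_{i<t}\Big(1-\frac1{2J}\Big)^{t-1-i}\rho_i^2\le CJ\rho_t^2 .
\end{align}
Using $2|\ip ab|\le\frac12\|a\|^2+2\|b\|^2$, we have
\[
\E\|e^{t+1}\|^2=\Big(1-\frac1J\Big)\E\|e^t\|^2+\E\|\zeta^t\|^2-2\E\ip{\Pi_{j_t}e^t}{\zeta^t}\le\Big(1-\frac1{2J}\Big)\E\|e^t\|^2+3J\rho_t^2 .
\]
So $\E\|e^t\|^2\le CJ^2\rho_t^2$ by \eqref{eq:slow}. The martingale differences $\xi^t=\zeta^t-\Pi_{j_t}e^t+e^t/J$ then satisfy $\E\|\xi^t\|_{2,1}^2\le2J\rho_t^2+8\E\|e^t\|^2/J\le CJ\rho_t^2$. Since $e^t=\sum_{i<t}(1-1/J)^{t-1-i}\xi^i$, a second use of \eqref{eq:slow} completes the proof.
\end{proof}

\begin{thm}\label{thm:sc}
In the strongly convex setting with $T\ge J$, the rate \eqref{eq:mainsc} holds, and method \eqref{eq:sc} attains it.
\end{thm}
\begin{proof}
Let $\kappa=L/\gamma$.

\emph{Upper bound.} The recursion in \eqref{eq:sc} gives $m^t=\cM_t(\hat v)$ with $\cM_{t+1}(u)=-\eta_t\sum_{i\le t}u^i$. For either input in \eqref{eq:input}, $\E\|\gamma\cM_t(u)\|^2\le9G^2$. The telescoping analysis of OGD for the $\gamma$-strongly convex losses $\ip{u^t}{\cdot}+g$ gives
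\[
\Lambda(u,x)\le\frac{\gamma J}2\|x\|^2+\sum_t\frac{\eta_t}2\E\|u^t+\gamma\cM_t(u)\|^2\le\frac{\gamma J}2\|x\|^2+\frac{CJG^2}{r\gamma}\log\Big(1+\frac TJ\Big).
\]
The best comparator has $\|x\|\le G/\gamma$ by its optimality condition.

The error $e^t=x^t-m^t$ obeys the recursion of Lemma~\ref{lem:track} with
\[
\zeta^t=\eta_t\big[\hat v^t+\gamma m^t-J\Pi_{j_t}(v^t+\gamma m^t)\big].
\]
Since $\|\hat v^t\|_{2,1}^2\le r\|\hat v^t\|^2$ and $\|m^t\|_{2,1}^2\le J\|m^t\|^2$, we may take $\rho_t=C\eta_tG$. Hence $V_t\le CJ^2\eta_t^2G^2$, and $\sum_t\gamma V_t\le CJG^2/\gamma$. Splitting the sum at $t=\kappa J$ gives
\[
\sum_t\min\{LV_t,G\sqrt{V_t}\}\le\frac{CJG^2}\gamma\sum_{t=1}^T\min\Big\{\frac{\kappa J}{(t+J)^2},\frac1{t+J}\Big\}\le\frac{CJG^2}\gamma\log\Big(2+\min\Big\{\kappa,\frac TJ\Big\}\Big).
\]
Lemma~\ref{lem:transfer} now gives the upper bound.

\emph{Lower bound.} Lemma~\ref{lem:read} gives the first term of \eqref{eq:mainsc}, and it gives the whole bound if $J<4$. Next take $f_t(x)=G\sum_jx_j/\sqrt J$ for all $t$. In round $t\le J$, at least $J-t+1$ coordinates are still zero, and each contributes regret $G^2/(2\gamma J)$. So the regret is at least $JG^2/(4\gamma)$. It remains to treat the case $J\ge4$ and $I:=\lfloor\min\{\kappa,T/J\}/1000\rfloor\ge2$.

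Use $I$ epochs of length $N=\lfloor J/4\rfloor$, with $h=G/(2\sqrt J)$ and $\alpha=h/72$. Draw $\mu$ uniformly from $[-1,1]$, and then independent signs $\sigma_i$ with mean $\mu$. In epoch $i$ let $f_t(x)=\alpha\sigma_i\sum_jx_j+P(x)$. After the last epoch let $f_t(x)=\alpha\mu\sum_jx_j$. The comparator $x^*=-(\alpha\mu/\gamma)\mathbf 1$ minimizes $f_t+g$ in these later rounds, so we may discard them.

Put $\phi_i(z)=\alpha\sigma_iz+\gamma z^2/2$. Clipping $z$ to $[-\alpha/\gamma,\alpha/\gamma]$ does not increase $\phi_i$, and $\phi_i$ is $2\alpha$-Lipschitz on this interval. Let $\tilde\theta_i$ be the clipped value of $\theta_i$ from Lemma~\ref{lem:anchor}. For $t$ in epoch $i$, \eqref{eq:huber} gives
\[
\phi_i(x_j^t)\ge\phi_i(\tilde\theta_i)-2\alpha|y_j^t|\ge\phi_i(\tilde\theta_i)-\frac{H(y_j^t)}{36}-\frac{72\alpha^2}L .
\]
By Lemma~\ref{lem:anchor}, the penalties $P(x^t)$ absorb the Huber terms. The number $\tilde\theta_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ and the learner's random choices. So \eqref{eq:beta} gives
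\[
\E\big[\phi_i(\tilde\theta_i)-\phi_i(-\alpha\mu/\gamma)\big]=\frac\gamma2\,\E(\tilde\theta_i+\alpha\mu/\gamma)^2\ge\frac{\alpha^2}{3\gamma(i+2)} .
\]
Since $\kappa\ge500(I+2)$, the average regret is at least
\[
\frac{NJ\alpha^2}\gamma\sum_{i=1}^I\Big(\frac1{3(i+2)}-\frac{72}\kappa\Big)\ge\frac{NJ\alpha^2}{6\gamma}\sum_{i=1}^I\frac1{i+2}\ge\frac{cJG^2}\gamma\log I ,
\]
which completes the proof.
\end{proof}

\subsection{Separable Regularizers and Constraints}
Finally, let $\cX=\prod_j\cX_j$ be a product of convex bodies that contains $0$ and has diameter at most $D$. Let $g=\sum_jg_j$ be convex and $G$-Lipschitz on $\cX$. Both the iterates and the comparators must now lie in $\cX$. An extrapolated step could leave $\cX$, so we extrapolate the mean of a slowly changing distribution. The overlap argument below comes from the shrinking dartboard method~\cite{gvw}, and regularized exponential weights were used for lazy online learning in~\cite{akst}.

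\begin{thm}\label{thm:comp}
(a) There is a $J$-read method with iterates in $\cX$ and
\[
R(T)\le2GD\sqrt T+C\big(J^2LD^2+nJGD\log(2T)\big).
\]
(b) For every $T\ge J$ there is a product of cubes $\cX$, with $n\le2T$, on which every method that changes one block per round has worst-case regret at least $GD\sqrt{JT}/8$. This holds with $g=0$ and fully revealed linear losses.
\end{thm}
\begin{proof}
(a) Let $\eta=D/(2G\sqrt T)$ and $\beta=1/(2JGD)$. Define densities $\pi^t$ on $\cX$, with means $m^t$, by
\[
\pi^t(x)=\frac1{Z_t}\exp\Big(-\beta\sum_{s<t}F_s(x)-\frac\beta{2\eta}\|x\|^2\Big),\qquad F_s(x)=\ip{\nabla f_s(m^s)}x+g(x).
\]
They are deterministic and factor over the blocks. Spend $J$ rounds moving to $m^1$, at cost at most $2JGD$, and restart the clock. In round $t$, draw $j_t$ uniformly and set
\[
x_{j_t}^{t+1}=m_{j_t}^t+J(m_{j_t}^{t+1}-m_{j_t}^t).
\]

Since $F_t$ is $2G$-Lipschitz, $\pi_j^{t+1}\ge e^{-1/J}\pi_j^t\ge(1-1/J)\pi_j^t$. So $J\pi_j^{t+1}-(J-1)\pi_j^t$ is a probability density on $\cX_j$. The new block is its mean and is therefore feasible. Jensen's inequality and induction on $t$ give $\E g_j(x_j^t)\le\int g_j\,\pi_j^t$.

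We use the following consequence of the Brascamp--Lieb inequality~\cite{bl}. If a density on a convex body is proportional to $e^{-W}$ with $W$ $\lambda$-strongly convex, then every $1$-Lipschitz function has variance at most $1/\lambda$. Apply it with $\lambda=\beta/\eta$ to the densities proportional to $e^{-\tau\beta F_t}\pi^t$ for $0\le\tau\le1$. The derivative of the mean in $\tau$ is $-\beta\,\mathrm{Cov}(x,F_t)$, and the second derivative of the log-normalizer is $\beta^2\mathrm{Var}(F_t)$. Hence
\[
\|m^{t+1}-m^t\|\le2\eta G,\qquad\int F_t\,\pi^t\le\frac1\beta\log\frac{Z_t}{Z_{t+1}}+2\eta G^2 .
\]
Fix $x\in\cX$. Bound $Z_1$ above by the volume of $\cX$, and bound the last normalizer below by integrating over $(1-1/T)x+\cX/T$. This gives
\[
\sum_t\Big(\int F_t\,\pi^t-F_t(x)\Big)\le\frac{D^2}{2\eta}+2\eta G^2T+2GD+\frac{n\log T}\beta .
\]
The error $x^t-m^t$ satisfies Lemma~\ref{lem:track} with $\zeta^t=(J\Pi_{j_t}-\mathrm{Id})(m^{t+1}-m^t)$ and $\rho_t=4\eta G$. By Lemma~\ref{lem:spread}, $\E f_t(x^t)\le f_t(m^t)+CLJ^2D^2/T$. Convexity of $f_t$ at $m^t$ now gives the claim.

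(b) Let $\tau=\lceil J/2\rceil$, $d=\lfloor T/\tau\rfloor$, $h=D/(2\sqrt{Jd})$ and $\cX_j=[-h,h]^d$. Use $d$ epochs of length $\tau$, followed by zero losses. In epoch $i$ let $f_t(x)=\sigma_iG\sum_jx_{j,i}/\sqrt J$, with independent uniform signs $\sigma_i$. The best comparator has loss $-\tau\sqrt JGh$ in each epoch.

The learner's first point in an epoch has expected loss zero, and each move lowers the loss by at most $2Gh/\sqrt J$. Its expected loss in the epoch is thus at least $-\tau(\tau-1)Gh/\sqrt J\ge-\tau\sqrt JGh/2$. The regret is at least $d\tau\sqrt JGh/2=GD\tau\sqrt d/4\ge GD\sqrt{JT}/8$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We determined the minimax regret of unconstrained online methods that read $r$ blocks and rewrite one block per round, for smooth convex losses with and without a ridge regularizer. Reading multiplies the leading term by $\sqrt{J/r}$ in the convex setting and by $J/r$ in the strongly convex setting. Rewriting adds a separate term, governed by the block smoothness constant that ORBCD assumes but does not exploit. For general separable regularizers and constraints in fixed dimension, the leading term is again free of $J$. The exact lower-order term in that setting remains open.

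\end{document}
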